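# A short convergence proof for Crombez's non-monotone sequential algorithm in the method of projections onto convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crombez's algorithm seeks a point in the non-empty intersection of finitely many closed convex sets in a Euclidean space. It mixes pure projections with occasional long steps that may increase the distance to the solutions. We prove his convergence theorem from a single one-step inequality, used once at a point of the intersection and once at a cluster point. The argument needs neither a fixed period for the long steps nor a uniform bound on the relaxation parameters. It gives convergence for every order of the sets, and the limit lies in the intersection if each set is visited infinitely often.

*Keywords*: projections onto convex sets, non-monotone iteration, Lyapunov function

*MSC 2020*: 47N10, 47H09, 65K05

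## 1. Introduction

Let $C_1,\dots,C_n$ be closed convex subsets of $\mathbb R^m$ whose intersection $C^*$ is non-empty. Sequential projection methods approach a point of $C^*$ by projecting onto one set at a time; see [3] for a survey. The classical methods are Fejér monotone: no step increases the distance to any point of $C^*$. To avoid slow convergence, Crombez gave up this property, first for parallel methods [7], [8] and then for a sequential one [9]. Other methods with steps longer than a reflection are studied in [4] and [6].

The main theorem of [9] says that the sequential algorithm, under almost cyclic control, converges to a point of $C^*$. The proof given there, which is the only one we know of, has five stages:

- an estimate over blocks of $N$ steps;
- a proof that the step lengths tend to zero, separately for the two kinds of step;
- an estimate over windows of $M$ steps, which puts a cluster point in $C^*$;
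- a comparison of two cluster points;
- the passage from a subsequence to the whole sequence.

The theory of Fejér and quasi-Fejér sequences [3], [5] can shorten the last two stages. Its convergence criterion, however, asks for a cluster point in $C^*$, and so leaves the step-length and window estimates to be done.

In this paper we add to the squared distance a multiple of the squared lengths of the steps taken since the last long step. This sum is monotone at *every* step, with respect to *every point of the set being projected onto*. The first feature removes the blocks. The second lets us prove convergence before we know where the limit lies. Feasibility then follows from closedness alone, so no window estimate is needed and we never have to show that the long steps become small.

The algorithm and its rule for the long steps are Crombez's. Adding a memory term to a squared distance is a familiar device, for example for inertial methods [2]. The idea that near a cluster point only the sets containing that point can act comes from the study of monotone methods with unrestricted order; see Aharoni and Censor [1] and Elsner, Koltracht and Neumann [10]. Our contribution is the choice of a function that makes this idea work for Crombez's iteration. No result from these papers is used below.

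Section 2 describes the algorithm and proves the one-step inequality. Section 3 deduces convergence. Section 4 contains two examples, on which the proof does not depend.

## 2. Construction of the algorithm

**2.1.** Write $P_j$ for the metric projection onto $C_j$. The only property of it that we need is the standard inequality

$$\langle P_j\mathbf x-\mathbf x,\;P_j\mathbf x-\mathbf v\rangle\leqslant0\qquad(\mathbf x\in\mathbb R^m,\ \mathbf v\in C_j).\tag{1}$$

A step from $\mathbf x_k$ is specified by an index $f(k+1)\in\{1,\dots,n\}$ and a number $\lambda_{k+1}\geqslant0$:

$$\mathbf w_{k+1}=P_{f(k+1)}\mathbf x_k,\qquad \mathbf x_{k+1}=\mathbf w_{k+1}+\lambda_{k+1}(\mathbf w_{k+1}-\mathbf x_k).\tag{2}$$

We put $d_k=\|\mathbf w_{k+1}-\mathbf x_k\|$.

**2.2.** Fix $\gamma$ with $0<\gamma<1$. Along with $\mathbf x_k$ we carry a *reserve* $r_k\geqslant0$, which pure projections build up and relaxed projections spend.

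**Procedure PP.** Take $\lambda_{k+1}=0$, and put $r_{k+1}=r_k+d_k^2$.

**Procedure Relax.** Take any $\lambda_{k+1}\geqslant0$ with $\lambda_{k+1}^2d_k^2\leqslant\gamma(r_k+d_k^2)$, and put $r_{k+1}=0$.

Directly from the definitions, both procedures satisfy

$$\gamma(r_{k+1}-r_k)\leqslant(\gamma-\lambda_{k+1}^2)\,d_k^2.\tag{3}$$

For $\mathbf v\in\mathbb R^m$ define

$$V_k(\mathbf v)=\|\mathbf x_k-\mathbf v\|^2+\gamma r_k.$$

**Lemma 2.1.** *For either procedure and every $\mathbf v\in C_{f(k+1)}$,*

$$V_{k+1}(\mathbf v)\leqslant V_k(\mathbf v)-(1-\gamma)\,d_k^2.\tag{4}$$

*Proof.* Write $\mathbf w=\mathbf w_{k+1}$, $\lambda=\lambda_{k+1}$ and $\mathbf u=\mathbf w-\mathbf x_k$, so that $\mathbf x_{k+1}=\mathbf w+\lambda\mathbf u$ and $\mathbf x_k=\mathbf w-\mathbf u$. By (1),

$$\|\mathbf x_{k+1}-\mathbf v\|^2-\|\mathbf x_k-\mathbf v\|^2=(\lambda^2-1)d_k^2+2(\lambda+1)\langle\mathbf u,\mathbf w-\mathbf v\rangle\leqslant(\lambda^2-1)d_k^2.$$

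Now add (3). □

**2.3.** We shall prove convergence of the following scheme.

**Algorithm.** Start from any $\mathbf x_0\in\mathbb R^m$, with $r_0=0$. For $k=0,1,2,\dots$, choose any index $f(k+1)$ and perform step (2) by Procedure PP or by Procedure Relax. Use Procedure Relax infinitely often.

**Remark.** The algorithm of [9] is a special case. It has integer parameters $J>N>2$ and $M>n$, and a constant $B>0$. It always selects a set that does not contain $\mathbf x_k$. It takes $\lambda_{k+1}=0$ unless $k+1\in\{J+1+pN:p=0,1,\dots\}$, in which case

$$\lambda_{k+1}=\min\Bigl(B,\sqrt{\gamma R_{k+1}/d_k^2}\Bigr),\qquad R_{k+1}=d_{k+1-N}^2+\dots+d_k^2.$$

Its *almost cyclic control* requires each $C_j$ to contain one of the points $\mathbf x_{k+1},\dots,\mathbf x_{k+M}$, for every $k$.

Regard $\mathbf x_{J+1-N}$ as the starting point, with reserve $0$. From then on, the algorithm repeatedly performs $N-1$ pure projections followed by one relaxed projection. At each relaxed projection $R_{k+1}=r_k+d_k^2$, so this step is an instance of Procedure Relax. If the algorithm stops at a point of $C^*$, we continue the sequence as a constant, which agrees with (2).

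## 3. Proof of convergence of the constructed sequence

**Theorem.** *Let $C_1,\dots,C_n\subset\mathbb R^m$ be closed convex sets with non-empty intersection $C^*$, and let $0<\gamma<1$. Every sequence $\{\mathbf x_k\}$ produced by the Algorithm converges. Its limit belongs to each $C_j$ that contains $\mathbf x_k$ for infinitely many $k$, and to each $C_j$ that is selected infinitely often. In particular, the sequence constructed in [9] converges to a point of $C^*$.*

*Proof.* (i) *A cluster point.* Take $\mathbf c\in C^*$. Then (4) holds with $\mathbf v=\mathbf c$ at every step, so the non-negative sequence $V_k(\mathbf c)$ is non-increasing and converges. Hence $\{\mathbf x_k\}$ is bounded and, again by (4), $d_k\to0$. Since $r_k=0$ for infinitely many $k$, a subsequence of the points $\mathbf x_k$ with $r_k=0$ converges to some point $\mathbf a$. Thus

$$\liminf_{k\to\infty}V_k(\mathbf a)=0.\tag{5}$$

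(ii) *Convergence.* The sets are closed and finite in number, so there is a $\delta>0$ such that every $C_j$ at distance less than $2\delta$ from $\mathbf a$ contains $\mathbf a$. By (i), there is an $L$ such that $V_L(\mathbf a)<\delta^2$ and $d_k<\delta$ for all $k\geqslant L$.

Suppose that $k\geqslant L$ and $V_k(\mathbf a)<\delta^2$. Then

$$\|\mathbf w_{k+1}-\mathbf a\|\leqslant d_k+\|\mathbf x_k-\mathbf a\|<2\delta.$$

Therefore $\mathbf a\in C_{f(k+1)}$, and (4) gives $V_{k+1}(\mathbf a)\leqslant V_k(\mathbf a)<\delta^2$. By induction, $V_k(\mathbf a)$ is non-increasing for $k\geqslant L$, and by (5) it tends to $0$. Hence $\mathbf x_k\to\mathbf a$.

(iii) *The limit.* Since $d_k\to0$, also $\mathbf w_k\to\mathbf a$. A closed set that contains $\mathbf x_k$ or $\mathbf w_k$ for infinitely many $k$ therefore contains $\mathbf a$. Under almost cyclic control this applies to every $C_j$. □

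## 4. Examples

Our first example shows how the reserve restores monotonicity. In $\mathbb R^2$, let $C_1$, $C_2$, $C_3$ be the lines $y=0$, $y=x$, $x=0$, so that $C^*=\{\mathbf 0\}$. Run the algorithm of [9] from $\mathbf x_0=(2,2)$, with $N=3$, $J=5$, $M=6$ and $B\geqslant2$. Select the indices $1,2,1$, which lead to $\mathbf x_3=(1,0)$, and then repeat the pattern $2,3,1,2,1,3$. Every relaxed step has $\mathbf w_{k+1}=\mathbf 0$ and $\lambda_{k+1}=2\sqrt\gamma$, and

$$\mathbf x_4=(\tfrac12,\tfrac12),\quad \mathbf x_5=(0,\tfrac12),\quad \mathbf x_6=(0,-\sqrt\gamma),$$

$$\mathbf x_7=-\sqrt\gamma\,(\tfrac12,\tfrac12),\quad \mathbf x_8=-\sqrt\gamma\,(\tfrac12,0),\quad \mathbf x_9=(\gamma,0).$$

Table 1 gives the values for $\gamma=0.9$, with the reserve started at $k=3$ as in the Remark. The distance to the solution jumps at $k=6$, while $V_k(\mathbf 0)$ keeps decreasing.

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
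|---|---|---|---|---|---|---|---|
| $\lVert\mathbf x_k\rVert^2$ | 1 | 0.5 | 0.25 | 0.9 | 0.45 | 0.225 | 0.81 |
| $r_k$ | 0 | 0.5 | 0.75 | 0 | 0.45 | 0.675 | 0 |
| $V_k(\mathbf 0)$ | 1 | 0.95 | 0.925 | 0.9 | 0.855 | 0.8325 | 0.81 |

Table 1

By homogeneity, $\mathbf x_{k+6}=\gamma\mathbf x_k$ for $k\geqslant3$. For $\gamma=1$ the same construction gives a non-constant cycle, so the theorem does not extend to $\gamma=1$.

Our second example concerns random selection. The experiments in [9] choose the next set at random among those not containing $\mathbf x_k$, a rule that does not guarantee almost cyclic control. Suppose that in the Algorithm, conditionally on the past, each set not containing $\mathbf x_k$ is selected with probability at least a fixed $q>0$. For uniform selection one can take $q=1/n$.

By the theorem, every run converges. If the limit is outside $C^*$, the theorem also provides $j$ and $L$ such that

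$$\mathbf x_k\notin C_j\quad\text{and}\quad f(k+1)\neq j\qquad\text{for all }k\geqslant L.$$

For fixed $j$ and $L$, this event has probability at most $(1-q)^T$ for every positive integer $T$, and hence probability $0$. There are only countably many pairs $(j,L)$, so the limit lies in $C^*$ almost surely.
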